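\documentclass[10pt,a4paper,twoside,notitlepage]{article}

\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\con}{\mathbf{C}}
\newcommand{\prob}{\mathscr{P}}
\newcommand{\Dt}{\mathsf{D}}

\begin{document}

\title{Loss of equilibria and crowd collapse in first order mean field games with inverse--distance repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planar first order mean field game in which pedestrians pay a quadratic cost for an unconstrained control and are pushed by an isotropic repulsion, inversely proportional to the distance. For regular costs, equilibria are known to exist when the singularity is cut off at a body size $\ve>0$. We show that the cut--off cannot in general be removed. Fix any horizon, any bounded running cost and any bounded, compactly supported initial density. If the exit cost has a sufficiently deep and narrow well, then the system without cut--off has no solution with Lipschitz value function and square integrable density, and the game does not even have approximate Nash equilibria with bounded density. For the same data and small $\ve>0$, every solution of the cut--off model packs, at some instant, a fraction at least $|\log\ve|^{-3}$ of the crowd into one disc of radius $\ve$. No symmetry is assumed. In the opposite direction, for smooth localized data and costs independent of the crowd, classical solutions exist on a short horizon, uniformly in $\ve\geq0$.\\

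\n{\bf Key words.} Crowd dynamics, mean field games, singular interactions, non--existence, concentration\\

\n{\bf AMS subject classifications.} 35Q89, 49N80, 35F21, 91A16
\end{abstract}

\section{Introduction}

In the macroscopic crowd models of Cristiani, Piccoli \& Tosin~\cite{CPT11}, the density $\rho$ of pedestrians is transported by the sum of a \emph{behavioral velocity} $v_b$, which walkers choose, and an \emph{interaction velocity} $v_i$, which their neighbors impose on them:
\begin{equation}\label{eq:cont}
\partial_t\rho+\Div\big(\rho\,(v_b+v_i[\rho])\big)=0\,,\qquad\qquad\rho(0)=\rho_0\,.
\end{equation}
Collision avoidance is described by a repulsion inversely proportional to the distance. For isotropic interactions with sensory radius $R$, this gives
\begin{equation}\label{eq:vi}
v_i[\rho](x)=\kappa\int_{B(x,R)}{x-y\over|x-y|^2}\,d\rho(y)\,,\qquad\qquad x\in\R^2\,,\quad\kappa>0\,.
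\end{equation}
Cristiani, Priuli \& Tosin~\cite{CrPrTo} call pedestrians \emph{highly rational} when each of them forecasts the whole evolution of $\rho$ and responds to it optimally. The crowd is then a Nash equilibrium of a mean field game~\cite{HMC,LL}. They propose this equilibrium as a target behavior, towards which a real crowd should be steered.

Such a program needs the target to exist. Priuli~\cite{Pr} proved that it does when $v_i$ is smooth and the control has a quadratic cost. To cover~\eqref{eq:vi}, he cuts the kernel off below the size of a human body, and argues that this does not alter the model because walkers cannot come closer than that~\cite[Remark~2.1]{Pr}. The same cut--off is suggested in~\cite{CrPrTo}. There is good reason to expect it to be harmless: near the origin~\eqref{eq:vi} is the planar Coulomb repulsion, which spreads mass and, in the absence of control, keeps the density bounded for all times~\cite{BLL,LZ}.

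To our knowledge, the game without cut--off has not been analyzed. Later existence results for deterministic games with non--local Hamiltonians, such as~\cite{CCS,MM}, require a regularity that~\eqref{eq:vi} does not have. Variational methods apply when pairs interact through the cost rather than the dynamics, see e.g.~\cite{MPS}. A singular drift generated by the crowd also appears in Santambrogio's proposal~\cite{San} for density constraints, where existence is posed as a question. The closest negative result we know is by Cirant \& Ghilli~\cite{CG}, for second order games in which agents are strongly \emph{attracted} by crowded regions.

In this paper we show that equilibria can also be destroyed by a \emph{repulsion}. Fix the horizon, a bounded running cost and a bounded, compactly supported initial density, and suppose that the exit cost has a sufficiently deep and narrow well. Then the mean field system without cut--off has no solution with Lipschitz value function and density in $L^2$. Moreover, in every evolution with bounded density the average walker gains a fixed amount by deviating (Theorem~\ref{thm:none}). The equilibria of~\cite{Pr} survive only by using the cut--off. If it acts at a small distance $\ve$, each of them puts a fraction at least $|\log\ve|^{-3}$ of the entire crowd inside one disc of radius $\ve$ (Theorem~\ref{thm:crush}). Thus they violate the very assumption which motivates the cut--off. The failure is a matter of large data: for smooth localized data and costs independent of the crowd, we construct classical solutions without cut--off on short horizons (Theorem~\ref{thm:short}).

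The obstruction is free riding. Compressing the crowd into a disc of radius $\delta$ costs its members an average effort at least of order $\log(1/\delta)$. However, some trajectory of the field $v_i$ arrives exactly at the target, and whoever joins it pays nothing afterwards. In an equilibrium, this trajectory must therefore be expensive to reach. We prove that the crowd cannot make it expensive enough: if its mean effort is ${\cal E}$, a single walker can join the free trajectory with an average effort at most of order $1+\sqrt{\cal E}$.

The proof uses three known ideas. They are the energy--dissipation identity for gradient flows~\cite{AGS}, the quadratic identity for the Cauchy transform~\cite{MPV,TV}, and the averaging over bundles of paths which is used for Hamilton--Jacobi equations with unbounded right hand side~\cite{Carda}. In our case the right hand side has critical integrability, so that this averaging does not reach a prescribed point. We aim instead at a random point of the free trajectory.

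The results are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the inequality behind non--existence and collapse, and Section~\ref{sec:short} deals with short horizons. Several populations and open problems are the subject of Section~\ref{sec:fine}.

\section{Main results}\label{sec:main}

We write $B(x,r)$ for closed discs and $\prob_1(\R^2)$ for the probability measures with finite first moment, endowed with the $1$--Wasserstein distance. Absolutely continuous measures are identified with their densities.

As in~\cite{Pr}, we smooth the edge of the sensory region. Fix a smooth $\zeta\colon[0,\infty)\to[0,1]$ which equals $1$ on $[0,R/2]$ and $0$ on $[R,\infty)$. Fix also $\chi\colon[0,\infty)\to[0,1]$ which equals $1$ on $[1,\infty)$ and is such that $\chi(|x|)\,x/|x|^2$ is smooth on $\R^2$. For $0\leq\ve\leq\ve_0:=\min\{R/8,1/e\}$ we set
$$
v_i[\mu]:=K_\ve*\mu\,,\qquad\qquad K_\ve(x):=\kappa\,\zeta(|x|)\,\chi(|x|/\ve)\,{x\over|x|^2}\,,
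$$
where the factor $\chi$ is omitted if $\ve=0$. Thus $\ve=0$ is the model without cut--off. We have $K_\ve=-DW_\ve$, with potential and interaction energy
$$
W_\ve(x):=\kappa\int_{|x|}^\infty\zeta(r)\chi(r/\ve)\,{dr\over r}\geq0\,,\qquad\qquad
E_\ve(\mu):={1\over2}\iint W_\ve(x-y)\,d\mu(x)\,d\mu(y)\,.
$$
In particular,
\begin{equation}\label{eq:ball}
E_\ve(\mu)\geq{\kappa\over2}\,\mu(B(x,r))^2\,\log{R\over4r}\,,\qquad\qquad\mbox{if }~r>0\,,~\ve\leq r\leq\ve_0\,.
\end{equation}

Given a curve $t\mapsto\rho(t)$, we abbreviate $w(t,x):=v_i[\rho(t)](x)$. A walker who follows a path $y\in H^1(0,T;\R^2)$ uses the control $\dot y-w(t,y)$ and pays
$$
{\cal C}(y):=\int_0^T\Big({1\over2}\,|\dot y-w(t,y)|^2+\ell[\rho(t)](y)\Big)\,dt+h[\rho(T)](y(T))\,.
$$
The corresponding mean field system is the one of~\cite{Pr}:
\begin{equation}\label{eq:mfg}
\left\{
\begin{array}{l}
-\partial_t\phi+\displaystyle{1\over2}\,|D\phi|^2-v_i[\rho(t)]\cdot D\phi=\ell[\rho(t)]\,,\\[2mm]
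\partial_t\rho+\Div\big(\rho\,(-D\phi+v_i[\rho(t)])\big)=0\,,\\[2mm]
\rho(0)=\rho_0\,,\qquad\phi(T,\cdot)=h[\rho(T)]\,.
\end{array}
\right.
\end{equation}
We make the following standing assumption, for a given constant $A>0$.

\begin{description}
\item{\bf (H)} The probability density $\rho_0$ satisfies $\rho_0\leq A$ and $\mathrm{supp}\,\rho_0\subseteq B(0,A)$. The functions $\ell[\mu](x)$ and $h[\mu](x)$ are bounded and continuous on $\prob_1(\R^2)\times\R^2$, and $|\ell|\leq A$.
\end{description}

\n Outside Section~\ref{sec:short}, constants denoted by $C$ depend only on $T,A,\kappa,R,\zeta,\chi$ unless otherwise stated. It is essential that they depend neither on $h$ nor on $\ve$.

\begin{defn}\label{defn:motion} A \emph{crowd motion} is a curve $\rho\in\con([0,T];\prob_1(\R^2))$, together with a Borel field $v_b\in L^2(d\rho\,dt)$, which satisfies~\eqref{eq:cont} in the sense of distributions. If $\ve=0$, we also require $\rho\in L^2((0,T)\times\R^2)$. Its \emph{mean cost} is
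$$
J:=\int_0^T\!\!\int\Big({1\over2}\,|v_b|^2+\ell[\rho(t)]\Big)\,d\rho(t)\,dt+\int h[\rho(T)]\,d\rho(T)\,.
$$
The motion is \emph{regular} if $w$ is bounded and continuous in $x$. In this case its \emph{regret} is
$$
{\cal R}:=J-\int\inf_{y(0)=x}{\cal C}(y)\,d\rho_0(x)\,.
$$
\end{defn}

\n We check in Lemma~\ref{lem:energy} that $w\in L^2(d\rho\,dt)$, so that~\eqref{eq:cont} makes sense. For $\ve>0$ all motions are regular. For $\ve=0$, a motion is regular whenever $\rho\in L^\infty(0,T;L^p)$ for some $p>2$, because $K_0\in L^{p'}$.

The regret is the average gain that walkers can obtain by unilateral deviations. It vanishes at a Nash equilibrium and is small at an approximate one. Nothing is lost by using feedback controls: if the crowd is described by a measure on paths, averaging the controls at each $(t,x)$ leaves $\rho$ unchanged and does not increase $J$.

\begin{defn}\label{defn:sol} A \emph{solution pair} of~\eqref{eq:mfg} is a pair $(\phi,\rho)\in W^{1,\infty}((0,T)\times\R^2)\times L^1((0,T)\times\R^2)$ such that $(\rho,-D\phi)$ is a crowd motion, the first equation holds almost everywhere, and $\phi(T,\cdot)=h[\rho(T)]$.
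\end{defn}

\n This includes the solutions of~\cite{Pr}, since Lipschitz viscosity solutions satisfy the equation almost everywhere. By~\cite[Theorem~1]{Pr}, a solution pair exists for every $\ve>0$ if, in addition to {\bf (H)}, the functions $\ell[\mu],h[\mu]$ are bounded in $\con^2$ uniformly in $\mu$, and $\ell$ is Lipschitz in $\mu$ uniformly in $x$.

To a crowd motion and a point $z$ we associate the number
$$
\Gamma(z):=E_\ve(\rho(T))+\int h[\rho(T)]\,d\rho(T)-h[\rho(T)](z)\,.
$$
For $\ve>0$, concentration at the scale of the cut--off is measured by
$$
m:=\max_{t,x}\,\rho(t)(B(x,\ve))\,,\qquad\qquad L:=\log(1/\ve)\,,\qquad\qquad\Theta:=m\,L^3\,.
$$
For $\ve=0$ we put $m=\Theta=0$. Our negative results follow from one inequality.

\begin{thm}\label{thm:regret} Assume {\bf (H)}. There is a constant $C_*>0$, independent of $h$ and of $\ve\in[0,\ve_0]$, such that the following holds for all $z\in B(0,A)$.
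\begin{description}
\item{\it (i)} Every regular crowd motion satisfies $~{\cal R}\geq\Gamma(z)-C_*(1+\Theta)$.
\item{\it (ii)} Every solution pair satisfies $~\Gamma(z)\leq C_*(1+\Theta)$.
\end{description}
\end{thm}

The proof is given in Section~\ref{sec:proof}. We apply the theorem to pedestrians who care enough about reaching a small target.

\begin{description}
\item{\bf (H$_\Lambda$)} There is $z\in B(0,A)$ such that, for every $\mu\in\prob_1(\R^2)$,
$$
h[\mu]\geq h[\mu](z)-A\quad\mbox{in }\R^2\,,\qquad\qquad h[\mu]\geq h[\mu](z)+\Lambda\quad\mbox{outside }B(z,e^{-\Lambda})\,.
$$
\end{description}

\n For instance, let $h_0$ be any bounded continuous function with $\inf_{|x-z|>\delta}h_0>h_0(z)$ for all $\delta>0$. Given $\Lambda$, the cost $h=\lambda h_0$ satisfies {\bf (H$_\Lambda$)} for all large $\lambda$. One may add to it any crowd aversion term bounded by $A/2$.

\begin{thm}\label{thm:none} Let $\ve=0$ and $c:=\min\{\kappa,4\}/16$. There is $\Lambda_*$, depending only on $T,A,\kappa,R,\zeta,\chi$, such that under {\bf (H)} and {\bf (H$_\Lambda$)} with $\Lambda\geq\Lambda_*$ the following facts hold.
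\begin{description}
\item{\it (i)} System~\eqref{eq:mfg} has no solution pair $(\phi,\rho)\in W^{1,\infty}((0,T)\times\R^2)\times L^2((0,T)\times\R^2)$.
\item{\it (ii)} Every regular crowd motion, in particular every motion with bounded density, has regret ${\cal R}\geq c\Lambda$.
\end{description}
\end{thm}

\begin{thm}\label{thm:crush} Assume {\bf (H)} and {\bf (H$_\Lambda$)} with $\Lambda\geq\Lambda_*$, and let $0<\ve\leq e^{-\Lambda}$. Then every solution pair of~\eqref{eq:mfg} satisfies
$$
{1\over|\log\ve|^3}~\leq~\max_{t,x}\,\rho(t)(B(x,\ve))~\leq~{C_h\over|\log\ve|^{1/2}}\,,
$$
where $C_h$ depends also on $\sup|h|$, but not on $\ve$. The lower bound holds as well for every crowd motion with ${\cal R}\leq c\Lambda$.
\end{thm}

\n{\it Proof of Theorems~\ref{thm:none} and~\ref{thm:crush}.} Suppose $0\leq\ve\leq e^{-\Lambda}\leq\ve_0$, take any crowd motion, and let $p:=\rho(T)(B(z,e^{-\Lambda}))$. By~\eqref{eq:ball} and {\bf (H$_\Lambda$)},
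$$
\Gamma(z)\geq\Big({\kappa\over2}\,p^2+1-p\Big)\Lambda-C\geq2c\Lambda-C\,,
$$
as one sees by distinguishing $p\geq1/2$ and $p<1/2$. We can thus fix $\Lambda_*\geq\log(1/\ve_0)$ so that
\begin{equation}\label{eq:gamma}
\Gamma(z)\geq c\Lambda+2C_*\qquad\qquad\mbox{whenever }\Lambda\geq\Lambda_*\,.
\end{equation}
For $\ve=0$, Theorem~\ref{thm:regret} now gives both parts of Theorem~\ref{thm:none}. For $\ve>0$, it gives $\Theta\geq1$ for solution pairs and for motions with ${\cal R}\leq c\Lambda$.

The upper bound uses two lemmas of Section~\ref{sec:proof}. Applying Lemma~\ref{lem:hjb} to integral curves of $w_n$, we get $J\leq AT+\sup h$. Then Lemma~\ref{lem:energy} gives $E_\ve(\rho(t))\leq C+2\sup|h|$ for all $t$, and we conclude by~\eqref{eq:ball} with $r=\ve$.~~$\diamond$

\smallskip

The largest mean density on a disc of radius $\ve$ is therefore $\ve^{-2+o(1)}$. The exponent is the same as if the whole crowd stood in one such disc. Our last result shows that neither phenomenon is forced on short horizons.

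\begin{thm}\label{thm:short} Let $\rho_0\in\con_c^\infty(\R^2)$ be a probability density. Let $\ell$ and $h$ be independent of the crowd, smooth, and constant outside a compact set. Then there is $T_0>0$ such that, for all $T\leq T_0$ and $\ve\in[0,\ve_0]$, system~\eqref{eq:mfg} has a solution pair of class $\con^1$ with compactly supported density. Both $\rho$ and $D\phi$ are bounded in $L^\infty(0,T;H^4(\R^2))$, uniformly in $\ve$.
\end{thm}

In particular, there are smooth data for which the game without cut--off has a classical equilibrium when $T$ is small, and no solution pair when $T=1$.

\begin{rem}
The loss of density bounds is caused by anticipation. Suppose that $\ve=0$ and that $v_b$ is a prescribed Lipschitz field. By~\eqref{eq:div} below, a classical solution of~\eqref{eq:cont} satisfies $\dot\rho\leq\rho\,(C+\|\Div\,v_b\|_\infty-2\pi\kappa\rho)$ along trajectories. Hence it stays bounded, however strongly $v_b$ points towards the target.
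\end{rem}

\begin{rem}
Hypothesis {\bf (H$_\Lambda$)} only serves to make $\Gamma(z)$ large, and the same proof applies to finitely many equivalent targets. What matters is that $W_0$ is unbounded. A repulsion of size $|x|^{-\beta}$ with $\beta<1$ has a bounded potential, so the inverse distance is the weakest power for which this mechanism can operate.
\end{rem}

\section{Proof of Theorem~\ref{thm:regret}}\label{sec:proof}

We fix a crowd motion and set
$$
{\cal D}:=\int_0^T\!\!\int|w|^2\,d\rho(t)\,dt\,.
$$
In subsection~\ref{sec:energy} we show that the effort of the crowd is at least linear in ${\cal D}$. This quantity only involves $w$ where the crowd is, so in subsection~\ref{sec:field} we use it to bound $w$ everywhere. In subsection~\ref{sec:ride} we construct a deviation whose effort is of order $1+\sqrt{\cal D}+\Theta$, and in subsection~\ref{sec:end} we compare the two.

We first record that
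\begin{equation}\label{eq:div}
s_\ve:=\Div K_\ve=\ve^{-2}s^{(1)}(\cdot/\ve)+s^{(2)}\,,
\end{equation}
where $s^{(1)},s^{(2)}\in\con_c^\infty$ are radial and independent of $\ve$. For $\ve=0$ the first summand is $2\pi\kappa\,\delta_0$. Since $K_\ve$ is a gradient, $|\xi|\,|\widehat{K_\ve}(\xi)|=|\widehat{s_\ve}(\xi)|\leq C$. Since also $\|K_\ve\|_{L^1}\leq C$, we obtain
\begin{equation}\label{eq:gain}
\|K_\ve*f\|_{H^{k+1}}\leq C\,\|f\|_{H^k}\,,\qquad\qquad0\leq k\leq4\,.
\end{equation}

\subsection{The effort of the crowd}\label{sec:energy}

\begin{lem}\label{lem:energy} We have ${\cal D}<\infty$ and, for all $t\in[0,T]$,
$$
{1\over2}\int_0^t\!\!\int|v_b|^2\,d\rho\,ds~\geq~{1\over2}\int_0^t\!\!\int|w|^2\,d\rho\,ds+E_\ve(\rho(t))-C\,.
$$
\end{lem}

\n{\it Proof.} If $\ve>0$, then $w$ is bounded. If $\ve=0$, put $N:=|\cdot|^{-1}*\rho(t)$. The Hardy--Littlewood--Sobolev inequality and interpolation between $L^1$ and $L^2$ give
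\begin{equation}\label{eq:hls}
\int N^2\,d\rho(t)\leq\|N\|_{L^4}^2\|\rho(t)\|_{L^2}\leq C\,\|\rho(t)\|_{L^{4/3}}^2\|\rho(t)\|_{L^2}\leq C\,\|\rho(t)\|_{L^2}^2\,.
\end{equation}
As $|w|\leq\kappa N$, in both cases ${\cal D}<\infty$ and $v:=v_b+w\in L^2(d\rho\,dt)$.

For $\delta>0$ we have $W_\delta\in\con_c^\infty$, so the continuity equation yields
$$
E_\delta(\rho(t))-E_\delta(\rho_0)=-\int_0^t\!\!\int(K_\delta*\rho)\cdot v\,d\rho\,ds\,.
$$
Moreover $E_\delta(\rho_0)\leq A\|W_0\|_{L^1}\leq C$. If $\ve>0$ we take $\delta=\ve$. If $\ve=0$ we let $\delta\to0$, using Fatou's lemma on the left and the domination $|K_\delta*\rho|\leq\kappa N$ on the right. In either case
$$
-\int_0^t\!\!\int w\cdot v\,d\rho\,ds\geq E_\ve(\rho(t))-C\,.
$$
It remains to note that ${1\over2}|v_b|^2={1\over2}|v-w|^2\geq{1\over2}|w|^2-w\cdot v$.~~$\diamond$

\subsection{The interaction velocity away from the crowd}\label{sec:field}

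The next bound is quadratic in $w$ on the left and only linear on the right. This is the source of the square root.

\begin{lem}\label{lem:field} For almost every $(t,x)$,
$$
|w(t,x)|^2\leq C+C\int{1+|w(t,a)|\over|x-a|}\,d\rho(t)(a)+C\,m\int{d\rho(t)(a)\over(\ve+|x-a|)^2}\,,
$$
where the last term is absent if $\ve=0$.
\end{lem}

\n{\it Proof.} Fix $t$ and write $\mu=\rho(t)$. We identify $\R^2$ with $\mathbb C$ and set $k(x):=\chi(|x|/\ve)/x$, or $k(x):=1/x$ if $\ve=0$. Let $f:=k*\mu$. Since $K_\ve=\kappa\,\zeta\,\bar k$, we have
\begin{equation}\label{eq:wf}
|w-\kappa\bar f|\leq2\kappa/R\,.
\end{equation}
Consider the symmetric function of three points
$$
e(x,a,b):=k(x-a)\,k(x-b)+k(a-x)\,k(a-b)+k(b-x)\,k(b-a)\,.
$$
Integrating in $a$ and $b$ gives
\begin{equation}\label{eq:quad}
f(x)^2+2\int k(a-x)\,f(a)\,d\mu(a)=\iint e(x,a,b)\,d\mu(a)\,d\mu(b)\,.
\end{equation}
When $\ve=0$, all three double integrals converge absolutely for a.e.\ $(t,x)$, because by~\eqref{eq:hls} $N\mu$ is a finite measure for a.e.\ $t$.

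Any three distinct complex numbers satisfy
$$
{1\over(x-a)(x-b)}+{1\over(a-x)(a-b)}+{1\over(b-x)(b-a)}=0\,.
$$
If $\ve=0$, the right hand side of~\eqref{eq:quad} therefore vanishes, since $\mu$ has no atoms. If $\ve>0$, then $e$ vanishes unless two of the points are within distance $\ve$. Suppose that $|a-b|\leq\ve$. Since $k$ is odd,
$$
e(x,a,b)=k(x-a)\,k(x-b)+k(a-b)\,\big(k(a-x)-k(b-x)\big)\,.
$$
The bounds $|k(x)|\leq C(\ve+|x|)^{-1}$ and $|Dk(x)|\leq C(\ve+|x|)^{-2}$ then give $|e|\leq C(\ve+|x-a|)^{-2}$. By symmetry the same bound holds if $|x-b|\leq\ve$, and it holds with $b$ in place of $a$ if $|x-a|\leq\ve$. In each case, the variable which does not appear in the bound ranges over a disc of mass at most $m$. Hence
$$
|f(x)|^2\leq2\int{|f(a)|\over|x-a|}\,d\mu(a)+C\,m\int{d\mu(a)\over(\ve+|x-a|)^2}\,,
$$
and the claim follows from~\eqref{eq:wf}.~~$\diamond$

\subsection{The free rider}\label{sec:ride}

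Let $\eta_n(x)=n^2\eta(nx)$ be a standard non--negative mollifier supported in $B(0,1/n)$. The field $w_n:=\eta_n*w=(\eta_n*K_\ve)*\rho$ is bounded and continuous.

\begin{lem}\label{lem:ride} Let $\beta$ be one of the fields $w_n$ or, if the motion is regular, $w$ itself. For every $z\in B(0,A)$ there is a random path $y\in H^1(0,T;\R^2)$ such that $y(0)$ has law $\rho_0$, $y(T)=z$, and
$$
\E\int_0^T|\dot y-\beta(t,y)|^2\,dt\leq C\,\big(1+\sqrt{\cal D}+\Theta\big)\,.
$$
The constant does not depend on $n$.
\end{lem}

\n{\it Proof.} By Lemma~\ref{lem:field} and the inequality $|w_n|^2\leq\eta_n*|w|^2$, for a.e.\ $(t,x)$ we have
\begin{equation}\label{eq:beta}
|\beta(t,x)|^2\leq C+\int{d\sigma_t(a)\over|x-a|}+\int{d\nu_t(a)\over(\ve+|x-a|)^2}\,.
\end{equation}
Here $\sigma_t$ and $\nu_t$ are non--negative measures with
\begin{equation}\label{eq:masses}
\int_0^T\sigma_t(\R^2)^2\,dt\leq C\,(1+{\cal D})\,,\qquad\qquad\nu_t(\R^2)\leq C\,m\,.
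\end{equation}

\smallskip

\n{\it Step 1: the meeting time.} By Carath\'eodory's existence theorem, there is a solution $\gamma$ on $[0,T]$ of
$$
\dot\gamma=\beta(t,\gamma)\,,\qquad\qquad\gamma(T)=z\,.
$$
We have no useful bound on its speed, so we distinguish two cases.
\begin{description}
\item{\it (a)} If $|\gamma-z|\leq1$ on $[T/2,T]$, let $S$ be uniformly distributed on $[T/2,T]$.
\item{\it (b)} Otherwise, let $U$ be uniformly distributed on $[0,1]$ and let $S:=\max\{t\,;\,|\gamma(t)-z|=U\}$. This is a monotone, hence measurable, function of $U$.
\end{description}
In both cases $S\in[T/2,T]$ and $|\gamma(S)-z|\leq1$. In case {\it (b)} we have $|\gamma(S)-a|\geq\big|U-|a-z|\big|$, and so
\begin{equation}\label{eq:spread}
\sup_{a\in\R^2}\,\E\,|\gamma(S)-a|^{-2/3}\leq C\,.
\end{equation}

\smallskip

\n{\it Step 2: the path.} Let $X$ have law $\rho_0$ and let $\xi$ be uniformly distributed on $B(0,1)$, with $X,\xi,S$ independent. For $\tau\in[0,T]$ set
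$$
r(\tau):=\tau^{2/3}+L^{-1/2}\big(\sqrt{\tau+\ve^2}-\ve\big)\,,
$$
where the second summand is omitted if $\ve=0$. For $\ve>0$ we have $L\geq1$ and $\int_0^T(\tau+\ve^2)^{-1}d\tau\leq CL$. In all cases, therefore, $r\leq C$ and $\int_0^T\dot r^2\,d\tau\leq C$. Define
$$
y(t):=\gamma(S)+r(S-t)\,\xi\quad\mbox{on }[T/4,S]\,,\qquad\qquad y(t):=\gamma(t)\quad\mbox{on }[S,T]\,,
$$
and let $y$ be affine on $[0,T/4]$ with $y(0)=X$. The control vanishes after time $S$, and $\int_0^S|\dot y|^2dt\leq C$. It remains to estimate $\E\int_0^S|\beta(t,y)|^2dt$.

Conditionally on $S$, the law of $y(t)$ is absolutely continuous for $t<S$, so~\eqref{eq:beta} can be used at $x=y(t)$. By~\eqref{eq:masses} and the Cauchy--Schwarz inequality, it is enough to find functions $q_1,q_2$ such that for all $a\in\R^2$
\begin{align}
\E\,{{\bf 1}_{t<S}\over|y(t)-a|}&\leq q_1(t)\,,&\int_0^Tq_1^2\,dt&\leq C\,,\label{eq:q1}\\
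\E\,{{\bf 1}_{t<S}\over(\ve+|y(t)-a|)^2}&\leq q_2(t)\,,&\int_0^Tq_2\,dt&\leq C\,L^3\,.\label{eq:q2}
\end{align}
The second line is needed only for $\ve>0$.

\smallskip

\n{\it Step 3: times $t\leq T/4$.} The variables $X$ and $y(T/4)$ are independent. Both have densities bounded by $C$, because $r(S-T/4)\geq(T/4)^{2/3}$. The point $y(t)$ is a convex combination of the two, and one of the coefficients is at least $1/2$. Hence its density is also bounded by $C$, and we can take $q_1=C$ and $q_2=CL$.

\smallskip

\n{\it Step 4: times $t>T/4$.} For $t<S$, averaging over $\xi$ alone gives
$$
\E_\xi\,{1\over|y(t)-a|}\leq{C\over(S-t)^{2/3}+|\gamma(S)-a|}\,.
$$
In case {\it (a)} we drop $|\gamma(S)-a|$ and integrate in $S$, which gives $q_1=C$. In case {\it (b)} we bound the right hand side by $C\,(S-t)^{-4/9}|\gamma(S)-a|^{-1/3}$. By Cauchy--Schwarz and~\eqref{eq:spread}, we can take
$$
q_1(t)^2=C\,\E\big[{\bf 1}_{t<S}\,(S-t)^{-8/9}\big]\,,
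$$
whose integral in $t$ is at most $C$. This proves~\eqref{eq:q1}.

Now let $\ve>0$. The mean of $(\ve+|x-a|)^{-2}$ over any disc of radius $r\leq C$ is at most
$$
\min\big\{\ve^{-2},\,2r^{-2}\log(1+r/\ve)\big\}\leq CL\,(\ve+r)^{-2}\,.
$$
Since $(\ve+r(\tau))^2\geq(\tau+\ve^2)/L$, we can take
$$
q_2(t)=C\,L^2\,\E\,{{\bf 1}_{t<S}\over S-t+\ve^2}\,.
$$
Its integral is at most $CL^3$, which proves~\eqref{eq:q2}.~~$\diamond$

\subsection{Conclusion}\label{sec:end}

When $\ve=0$ and $\rho$ is only in $L^2$, the field $w$ need not be continuous. Its mean oscillation still vanishes at small scales, and this is enough to compare $\phi$ with the cost of a path.

\begin{lem}\label{lem:hjb} Let $(\phi,\rho)$ be a solution pair. Then $J=\int\phi(0,\cdot)\,d\rho_0$. Moreover, there are numbers $\delta_n\to0$ such that every $y\in H^1(0,T;\R^2)$ satisfies
$$
\phi(0,y(0))\leq{1\over2}\int_0^T|\dot y-w_n(t,y)|^2\,dt+AT+h[\rho(T)](y(T))+\delta_n\,.
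$$
\end{lem}

\n{\it Proof.} The measure $d\rho\,dt$ is absolutely continuous and the velocity is integrable with respect to it. By approximation, $\phi$ is then an admissible test function in the continuity equation. The first claim follows because, almost everywhere,
$$
\partial_t\phi+(w-D\phi)\cdot D\phi=-{1\over2}\,|D\phi|^2-\ell\,.
$$

For the second claim, write the first equation of~\eqref{eq:mfg} as $-\partial_t\phi+{1\over2}|D\phi-w|^2={1\over2}|w|^2+\ell$. By Jensen's inequality, $\phi_n:=\eta_n*\phi$ satisfies, for a.e.\ $t$ and all $x$,
$$
-\partial_t\phi_n+{1\over2}\,|D\phi_n|^2-w_n\cdot D\phi_n\leq A+\omega_n(t)\,,\qquad\quad\omega_n(t):={1\over2}\sup_x\big(\eta_n*|w|^2-|w_n|^2\big)\,.
$$
We claim that $\int_0^T\omega_n\,dt\to0$. For $\ve>0$ this holds because $w$ is uniformly Lipschitz in $x$. For $\ve=0$, the Poincar\'e inequality in the plane and~\eqref{eq:gain} give
$$
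\omega_n(t)\leq C\sup_x\int_{B(x,1/n)}|Dw(t,\cdot)|^2\leq C\,\|\rho(t)\|_{L^2}^2\,.
$$
The middle term tends to $0$ for a.e.\ $t$, so the claim follows by dominated convergence.

Along a path $y$ we now have, for a.e.\ $t$,
$$
{d\over dt}\,\phi_n(t,y)\geq{1\over2}\,|D\phi_n|^2+D\phi_n\cdot(\dot y-w_n)-A-\omega_n\geq-{1\over2}\,|\dot y-w_n|^2-A-\omega_n\,.
$$
Integrating, we get the statement with $\delta_n:=\int_0^T\omega_n\,dt+2\|\phi_n-\phi\|_\infty$.~~$\diamond$

\smallskip

\n{\it Proof of Theorem~\ref{thm:regret}.} By Lemma~\ref{lem:energy}, every crowd motion satisfies
\begin{equation}\label{eq:low}
J\geq h[\rho(T)](z)+\Gamma(z)+{1\over2}\,{\cal D}-C\,.
\end{equation}
For a regular motion, the path of Lemma~\ref{lem:ride} with $\beta=w$ gives
\begin{equation}\label{eq:up}
J-{\cal R}\leq\E\,{\cal C}(y)\leq h[\rho(T)](z)+C\,\big(1+\sqrt{\cal D}+\Theta\big)\,.
\end{equation}
Since $C\sqrt{\cal D}\leq{1\over2}{\cal D}+{1\over2}C^2$, these two inequalities prove {\it (i)}.

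For a solution pair, we insert in Lemma~\ref{lem:hjb} the path of Lemma~\ref{lem:ride} with $\beta=w_n$, take expectations and let $n\to\infty$. This bounds $J$ by the right hand side of~\eqref{eq:up}, and {\it (ii)} follows from~\eqref{eq:low} in the same way.~~$\diamond$

\section{Proof of Theorem~\ref{thm:short}}\label{sec:short}

A direct iteration loses one derivative. By~\eqref{eq:gain}, a density in $H^4$ produces $D\phi\in H^4$, and this only transports densities in $H^3$. We avoid the loss by showing that the term responsible for it is antisymmetric up to a bounded error. In this section $T\leq1$, and constants may depend on the data but not on $\ve$ or $T$. We write $\|\cdot\|$ for the norm of $L^2(\R^2)$, and we first take $\ve>0$.

\subsection{The fixed point map}

Let ${\cal K}$ be the closed unit ball of $\con([0,T];H^4)$ centered at the constant curve $\rho_0$. For $\mu\in{\cal K}$ and $\theta\in[0,1]$, put $w:=\theta K_\ve*\mu$. By~\eqref{eq:gain} we have $\|w\|_{H^5}\leq C$. Also, $w$ is bounded in every $H^k$ by a constant which depends on $\ve$.

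We solve the Hamilton--Jacobi equation of~\eqref{eq:mfg} with this field. Its gradient $p=D\phi$ satisfies
$$
\partial_tp+\big((w-p)\cdot D\big)p=-(Dw)^{\top}p-D\ell\,,\qquad\qquad p(T)=Dh\,.
$$
The standard energy estimates for symmetric hyperbolic systems~\cite[Chapter~2]{Majda} give
$$
\Big|{d\over dt}\|p\|_{H^4}\Big|\leq C\,(1+\|p\|_{H^4})^2\,,
$$
and they propagate all higher norms as long as $\|p\|_{H^4}$ is bounded. Thus, for $T$ small independently of $\ve,\theta,\mu$, there is a unique classical solution, and $\|D\phi\|_{H^4}\leq C$. The higher norms of $D\phi$ are bounded in terms of $\ve$.

Let $\rho={\cal T}(\theta,\mu)$ solve $\partial_t\rho+\Div(\rho v)=0$ with $v:=w-D\phi$ and $\rho(0)=\rho_0$. It is a curve of smooth probability densities, supported in a fixed disc and bounded in $\con^1([0,T];H^5)$ in terms of $\ve$. Hence ${\cal T}\colon[0,1]\times{\cal K}\to\con([0,T];H^4)$ has relatively compact range. It is continuous, because both equations have unique solutions. Finally, ${\cal T}(0,\cdot)$ is a constant map which does not involve $\ve$, and its value is interior to ${\cal K}$ for small $T$.

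\subsection{An estimate without loss of derivatives}

\begin{lem}\label{lem:apriori} If $\rho={\cal T}(\theta,\rho)\in{\cal K}$, then $\|\rho(t)-\rho_0\|_{H^4}^2\leq C\sqrt T$ for all $t\in[0,T]$.
\end{lem}

\n{\it Proof.} Let $\Dt:=\partial_t+v\cdot D$. The continuity equation and the Laplacian of the Hamilton--Jacobi equation read
\begin{align}
\Dt\rho&=\rho\,\Delta\phi-\rho\,\Div\,w\,,\label{eq:one}\\
\Dt\Delta\phi&=|D^2\phi|^2-2\,Dw:D^2\phi-\Delta w\cdot D\phi-\Delta\ell\,.\label{eq:two}
\end{align}
Since $w$ is a gradient, $\Delta w=\theta\,Ds_\ve*\rho$. For each multi--index $|\alpha|\leq4$, set
$$
f_\alpha:=\partial^\alpha(\rho-\rho_0)\,,\qquad\qquad g_\alpha:=\partial^\alpha\Delta\phi\,,\qquad\qquad Q(t)^2:=\sum_{|\alpha|\leq4}\|\rho\,g_\alpha\|^2\,.
$$
We know that $\|f_\alpha\|\leq1$, and that $\rho$, $v$, $D\phi$ and $Dw$ are bounded in $H^4$.

We use the following product rule, which follows from $H^2\subset L^\infty$ and $H^1\subset L^4$. If $F$ and $G$ are bounded in $H^3$, then $D^jF\,D^kG$ is bounded in $L^2$ whenever $j+k\leq4$ and $j,k\leq3$. Apply $\partial^\alpha$ to~\eqref{eq:one} and~\eqref{eq:two} and commute it with $\Dt$. We obtain
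\begin{equation}\label{eq:lin}
|\Dt f_\alpha-\rho\,g_\alpha|\leq Z\,,\qquad\qquad\big|\Dt g_\alpha+\theta\,D\phi\cdot(Ds_\ve*f_\alpha)\big|\leq C\,|D^6\phi|+Z\,,
\end{equation}
for a function $Z$ with $\|Z\|\leq C$.

Indeed, in the first inequality the remainder consists of $\partial^\alpha(\rho\,\Div\,w)$, of $v\cdot D\partial^\alpha\rho_0$, and of products in which at most three derivatives fall on the pairs $(D\rho,\Delta\phi)$ or $(Dv,D\rho)$. In the second one, sixth derivatives of $\phi$ come from $|D^2\phi|^2$, from $Dw:D^2\phi$ and from the commutator, and their coefficients are bounded. The term $\partial^\alpha\Delta w\cdot D\phi$ produces the convolution on the left, up to $\theta\,D\phi\cdot(s_\ve*D\partial^\alpha\rho_0)$. This last term, $\partial^\alpha Dw:D^2\phi$ and $\partial^\alpha\Delta\ell$ are bounded in $L^2$. All other terms are covered by the product rule, with $F,G$ among $D^2\phi$, $Dv$, $Dw$ and $\Delta w$.

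Two facts control the terms in~\eqref{eq:lin} which are not yet bounded. First, apply the identity $\|D^2F\|=\|\Delta F\|$ to $F=\rho\,\partial^\alpha\phi$ with $|\alpha|=4$. Since $\rho$ is bounded in $\con^2$ and $\partial^\alpha\phi$ is bounded in $H^1$, we get
\begin{equation}\label{eq:ell}
\|\rho\,D^6\phi\|\leq C\,(1+Q)\,.
\end{equation}
Second, $Ds_\ve$ is odd, and $\int|x|\,|Ds_\ve|\,dx\leq C$ by~\eqref{eq:div}. The field $a:=\rho\,D\phi$ has Lipschitz constant at most $C$. Hence, for every $f\in L^2$,
\begin{equation}\label{eq:comm}
\Big|\int f\,a\cdot(Ds_\ve*f)\,dx\Big|={1\over2}\,\Big|\iint\big(a(x)-a(y)\big)\cdot Ds_\ve(x-y)\,f(x)f(y)\,dx\,dy\Big|\leq C\,\|f\|^2\,.
\end{equation}

We now pair the forward and the backward unknowns, as in the Lasry--Lions uniqueness argument~\cite{LL}, but with the weight $\rho$. By~\eqref{eq:lin}, \eqref{eq:ell} and~\eqref{eq:comm},
$$
{d\over dt}\sum_\alpha\int f_\alpha g_\alpha\,\rho\,dx=\sum_\alpha\int\big(g_\alpha\Dt f_\alpha+f_\alpha\Dt g_\alpha\big)\,\rho\,dx\geq Q^2-C\,(1+Q)\,.
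$$
The sum on the left vanishes at $t=0$. It is bounded at $t=T$, where $g_\alpha=\partial^\alpha\Delta h$. Therefore $\int_0^TQ^2dt\leq C$. Finally, the first inequality in~\eqref{eq:lin} gives
$$
{d\over dt}\|f_\alpha\|^2=2\int f_\alpha\Dt f_\alpha\,dx+\int f_\alpha^2\,\Div\,v\,dx\leq C\,(1+Q)\,,
$$
and we conclude by integrating from $0$ to $t$.~~$\diamond$

\smallskip

Choose $T_0$ so that all previous restrictions hold and $C\sqrt{T_0}<1$ in Lemma~\ref{lem:apriori}. For $T\leq T_0$, none of the maps ${\cal T}(\theta,\cdot)$ has a fixed point on $\partial{\cal K}$. By homotopy invariance of the Leray--Schauder degree, ${\cal T}(1,\cdot)$ has a fixed point. This is the required solution $(\phi_\ve,\rho_\ve)$ for $\ve>0$.

The functions $\phi_\ve$ are uniformly bounded, and $\rho_\ve$, $D\phi_\ve$ are bounded in $\con([0,T];H^4)\cap\con^1([0,T];H^3)$. The densities are supported in a fixed disc. By the Ascoli--Arzel\`a theorem, along a sequence $\ve\to0$ the pairs converge in $\con([0,T];\con^2_{loc})$. Since $K_\ve\to K_0$ in $L^1$, the fields $K_\ve*\rho_\ve$ converge in the same sense. The limit is a classical solution for $\ve=0$ and obeys the same bounds.~~$\diamond$

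\section{Extensions and open problems}\label{sec:fine}

\subsection{Multipopulation models}

Consider $M$ populations with probability densities $\rho^{(j)}$ and mass fractions $\pi_j>0$, and let $\rho:=\sum_j\pi_j\rho^{(j)}$. We assume that the singular part of the repulsion is the same for everybody, so that population $j$ feels the field
$$
w^{(j)}=K_0*\rho+u^{(j)}\,,\qquad\qquad\|u^{(j)}(t,\cdot)\|_{W^{1,\infty}}\leq A\,.
$$
The correction $u^{(j)}$ may depend on all the densities in an arbitrary measurable way. It can describe, for instance, attraction within a group or a smooth anisotropy away from the singularity. Each population solves~\eqref{eq:mfg} with the field $w^{(j)}$ and with its own costs, which may also depend on all the densities. One population with a narrow target is enough to destroy the equilibrium of all.

\begin{thm} Assume that the data of each population satisfy {\bf (H)}, and that $h^{(j)}\geq h^{(j)}(z_j)-A$ for some points $z_j\in B(0,A)$. If $h^{(1)}$ satisfies {\bf (H$_\Lambda$)} at $z_1$, with $\Lambda$ larger than a constant depending only on $T,A,\kappa,R,\zeta,\pi_1$, then the system has no solution with $(\phi^{(j)},\rho^{(j)})\in W^{1,\infty}((0,T)\times\R^2)\times L^2((0,T)\times\R^2)$ for all $j$.
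\end{thm}

\n{\it Proof.} Suppose that a solution exists, and let ${\cal E}_j:={1\over2}\iint|D\phi^{(j)}|^2\,d\rho^{(j)}dt$. The total density is a crowd motion, with $v_b$ defined by $\rho\,v_b=\sum_j\pi_j\rho^{(j)}(u^{(j)}-D\phi^{(j)})$. Lemma~\ref{lem:energy} and Jensen's inequality give
$$
{1\over2}\,{\cal D}+E_0(\rho(T))\leq2\max_j{\cal E}_j+C\,.
$$
Adding a bounded Lipschitz field to $w$ preserves both~\eqref{eq:beta} and the convergence $\int\omega_n\,dt\to0$. Hence Lemmas~\ref{lem:ride} and~\ref{lem:hjb} apply to each population, and they give
$$
{\cal E}_j+\int h^{(j)}\,d\rho^{(j)}(T)-h^{(j)}(z_j)\leq C\,\big(1+\sqrt{\cal D}\big)\,.
$$
In particular ${\cal E}_j\leq C(1+\sqrt{\cal D})$, so that ${\cal D}\leq C$ and $E_0(\rho(T))\leq C$. Since $\pi_1^2E_0(\rho^{(1)}(T))\leq E_0(\rho(T))$, the quantity $\Gamma(z_1)$ of the first population is at most $C/\pi_1^2$. The lower bound~\eqref{eq:gamma} only uses~\eqref{eq:ball} and {\bf (H$_\Lambda$)}, so we reach a contradiction for large $\Lambda$.~~$\diamond$

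\subsection{Open problems}

The two bounds in Theorem~\ref{thm:crush} differ by a power of the logarithm. Entering a cluster of mass $m$ and radius $\ve$ costs about $m|\log\ve|$, which suggests that the true order is $|\log\ve|^{-1}$. We have not proved this. Nor have we tried to optimize $\Lambda_*$, and it would be useful to know how narrow a target has to be in practice.

Theorem~\ref{thm:none} says nothing about densities outside $L^2$. Formal radial computations suggest that, as $\ve\to0$, the equilibria approach a density which behaves like $|x-z|^{-1}$ and thus just fails to be square integrable. The cluster would lose its mass in the limit, while still barring the way to the free trajectory. One could look for a weaker notion of equilibrium which retains this invisible obstacle.

Finally, our deviation needs arbitrarily large speeds and exact control of the position, and Lemma~\ref{lem:field} needs the singularity to be isotropic. We do not know whether a speed limit, individual noise, or the visual cone of~\cite{CrPrTo} restores existence for the model without cut--off.

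\end{document}
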